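# Exact step-size conditions for composite viscosity methods in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Jiao and Liou seek a common solution of a monotone inclusion and a constrained convex minimization problem by a viscosity method. It composes a forward-backward step of size $r_n\le 2\alpha$ with a gradient-projection step of size $\beta_n\le 2/L$. Among all step sequences in these ranges that are bounded away from zero, we determine those for which the method converges to the prescribed solution for every problem and all viscosity weights satisfying Wittmann's conditions. The answer is arithmetic. Let a step $r_n<2\alpha$ occupy the integers $n,n+1$, and let a step $\beta_n<2/L$ occupy $n+1$. The method can fail exactly when, for some limit of shifts of the step sequence, these tiles neither overlap nor cover after taking closures in the Bohr compactification of $\mathbb Z$. For finite-dimensional problems, congruences replace the Bohr compactification. In particular, there are steps that succeed on every finite-dimensional problem, while on a linear problem in $L^2$ no weak cluster point is a solution. We also show that the unregularized parts of the two main theorems of Tian, Jiao and Liou fail when both steps equal their upper bounds, and we find the exact missing hypothesis in each.

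**MSC:** 47H09; 47J25; 65J15; 43A60

**Keywords:** viscosity approximation; gradient projection; forward-backward splitting; step size; counterexample; almost periodic sequence

## 1 Introduction

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex, with metric projection $P_C$. We fix constants $\alpha,L>0$ and work with the following operators.

- $f:C\to C$ is a contraction with constant $k\in(0,1)$.
- $A:C\to H$ is $\alpha$-inverse strongly monotone ($\alpha$-ism), that is, $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for $x,y\in C$.
- $B$ is maximal monotone with domain in $C$, and $J_r=(I+rB)^{-1}$.
- $g:C\to\mathbb R$ is convex and differentiable, $\nabla g$ is $1/L$-ism, and $U$ is the set of minimizers of $g$ on $C$.

We call these data, together with a starting point $x_1\in C$, a *problem* if $\Gamma=(A+B)^{-1}0\cap U$ is nonempty. There is then a unique $q\in\Gamma$ such that
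$$\langle f(q)-q,p-q\rangle\le0,\qquad\forall p\in\Gamma.\tag{1.1}$$

In 1992, Wittmann [2] proved strong convergence of the anchored iteration of a nonexpansive mapping with a fixed point under the condition

**(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\sum|\alpha_{n+1}-\alpha_n|<\infty$.

In 2000, Moudafi [3] replaced the anchor by a contraction; see also [4]. In 2011, Xu [5] studied gradient projection through averaged mappings. In 2012, Lin and Takahashi [6] composed a forward-backward step with a resolvent.

In 2015, Tian, Jiao and Liou [1] composed a forward-backward step with a gradient-projection step. Their two explicit algorithms are cases of
$$\begin{cases}u_n=J_{r_n}(I-r_nA)x_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)P_C\big(I-\beta_n(\nabla g+\lambda_nI)\big)u_n,\end{cases}\tag{1.2}$$
where

**(C2)** $0<l\le r_n\le2\alpha$ and $0<b\le\beta_n\le2/L$;

**(C3)** $\lambda_n\ge0$ and $\lambda_n=o(\alpha_n)$.

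For $\lambda_n=0$, their Theorem 3.2 asserts that $x_n\to q$ under (C1), (C2) and
$$\sum\big(|r_{n+1}-r_n|+|\beta_{n+1}-\beta_n|\big)<\infty.\tag{1.3}$$
Their Theorem 3.1 makes the same assertion, under (C2) and $\alpha_n\to0$, for the implicit scheme
$$x_n=\alpha_nf(x_n)+(1-\alpha_n)P_C(I-\beta_n\nabla g)J_{r_n}(I-r_nA)x_n.\tag{1.4}$$

When the steps stay away from both upper bounds, (1.3) is unnecessary, by the theory of strongly quasinonexpansive sequences [7]. At the other end of the range, sharp thresholds for vanishing resolvent parameters in related schemes were recently obtained in [8]. The distinctive feature of [1] is that both upper bounds are allowed at once, and there a further hypothesis is needed. Take
$$H=C=\mathbb R,\quad Ax=x/\alpha,\quad B=0,\quad g(x)=Lx^2/2,\quad f\equiv1.\tag{1.5}$$
If $r_n=2\alpha$, $\beta_n=2/L$ and $\lambda_n=0$, then each step is $x\mapsto-x$. Hence $x_n\to1$ in both schemes, although $\Gamma=\{0\}$. The gap is in [1, (3.10)], which treats $J_r(I-rA)$ as firmly nonexpansive. The regularized algorithms of [1] use a constant $\beta<2/L$ and are not affected by this example.

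It is well known that a product of two reflections can have extra fixed points; see [9, Lemma 3]. Our question is how often, and at which times, a step must be shorter than its upper bound. The answer uses the following notions.

**Definition 1.1** Suppose that $n_j\to\infty$ and that $r_n^*=\lim_jr_{n_j+n}$ and $\beta_n^*=\lim_j\beta_{n_j+n}$ exist for every $n\in\mathbb Z$. Then the pair
$$E=\{n:r_n^*<2\alpha\},\qquad G=\{n:\beta_n^*<2/L\}$$
is a *limit pattern* of the steps.

A pair $(E,G)$ of subsets of $\mathbb Z$ is *resonant* if there are a point $\theta$ of a torus $\mathbb T^\nu=\mathbb R^\nu/\mathbb Z^\nu$ and an integer $h$ such that the four sets
$$E\theta,\qquad(E+1)\theta,\qquad(G+1)\theta,\qquad\{h\theta\}\tag{1.6}$$
have pairwise disjoint closures. Here $E\theta=\{n\theta:n\in E\}$, and $E$ or $G$ may be empty. The pair is *periodically resonant* if one can take $\theta=1/m\in\mathbb T$ for some $m\in\mathbb N$.

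We prove that steps satisfying (C2) give $x_n\to q$ for all problems and all parameters satisfying (C1) and (C3) if and only if no limit pattern is resonant. For finite-dimensional problems, the exact obstruction is periodic resonance.

The proportion of short steps does not decide the matter. Let $r_n=2\alpha$, $\beta_n\in\{1/L,2/L\}$ and $\lambda_n=0$, and fix $0<\gamma<1$. For every sequence of weights satisfying (C1), we obtain the following.

| $\beta_n=1/L$ exactly when | Density | Convergence to $q$ |
|---|---|---|
| $m\nmid n$ | $1-1/m$ | fails for a problem in $\mathbb R^m$ |
| $\operatorname{frac}(n\sqrt2)\ge\gamma$ | $1-\gamma$ | holds in finite dimensions, fails for a problem in $L^2(\mathbb T)$ |
| $\operatorname{frac}(n^2\sqrt2)<\gamma$ | $\gamma$ | holds for every problem |

The proof uses two classical ideas: nonexpansive dynamics is isometric in the limit (Dafermos and Slemrod [10]), and means of almost isometric orbits are almost fixed (Baillon [11]). The use of spectral measures to study sets of times is in the spirit of Kamae and Mendès France [12]. We know of no earlier criterion of this kind for step sizes.

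Section 2 collects the lemmas. Section 3 contains the counterexample, the characterization and its applications, and Section 4 concludes. We use this notation:

1. $\to$ and $\rightharpoonup$ denote strong and weak convergence.
2. $S_r=J_r(I-rA)$, $T_\beta=P_C(I-\beta\nabla g)$, $S=S_{2\alpha}$ and $T=T_{2/L}$.
3. $\varepsilon_n=1-r_n/(2\alpha)$, $\delta_n=1-\beta_nL/2$ and $d_n=\varepsilon_n+\delta_n$.
4. $\Delta_V(x,y)=\|x-y\|^2-\|Vx-Vy\|^2$ for a mapping $V$.

## 2 Preliminaries

For $0<r\le2\alpha$ and $0<\beta\le2/L$, the mappings $S_r,T_\beta:C\to C$ are nonexpansive, with $\operatorname{Fix}(S_r)=(A+B)^{-1}0$ and $\operatorname{Fix}(T_\beta)=U$. We also use demiclosedness: if $V:C\to C$ is nonexpansive, $y_j\rightharpoonup p$ and $y_j-Vy_j\to0$, then $Vp=p$. These facts can be found in [13].

The first two lemmas are standard, and we include their short proofs.

**Lemma 2.1** *Let $r,s\in(0,2\alpha]$, $x\in C$ and $p\in\operatorname{Fix}(S)$. Then*
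$$\|S_rx-S_sx\|\le\frac{|r-s|}{r}\|x-S_rx\|,\tag{2.1}$$
$$\|S_rx-p\|^2\le\|x-p\|^2-\Big(1-\frac r{2\alpha}\Big)\|x-S_rx\|^2.\tag{2.2}$$
*The same inequalities hold for $T_\beta$, with $p\in U$ and $1/L$ in place of $\alpha$.*

*Proof* Put $y=S_rx$ and $z=S_sx$. Monotonicity of $B$ gives $\langle(x-y)/r-(x-z)/s,y-z\rangle\ge0$. Thus $\|y-z\|^2\le(s/r-1)\langle x-y,y-z\rangle$, which implies (2.1).

Put $v=Ax-Ap$. Since $J_r$ is firmly nonexpansive,
$$\begin{aligned}\|y-p\|^2&\le\|x-p-rv\|^2-\|x-y-rv\|^2\\&\le\|x-p\|^2-\|x-y\|^2+2r\big(\|v\|\|x-y\|-\alpha\|v\|^2\big).\end{aligned}$$
The last bracket is at most $\|x-y\|^2/(4\alpha)$, so (2.2) follows. Finally, $T_\beta$ is the case where $A=\nabla g$ and $B$ is the normal cone of $C$. □

By (2.1), demiclosedness also applies to the residuals of $S_r$ and $T_\beta$ when the steps vary within the bounds (C2).

**Lemma 2.2** (Zarantonello's inequality) *If $V:C\to H$ is nonexpansive and $y=\sum t_iy_i$ is a finite convex combination of points of $C$, then*
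$$\Big\|Vy-\sum t_iVy_i\Big\|^2\le\sum_{i<j}t_it_j\Delta_V(y_i,y_j).$$

*Proof* Apply the identity
$$\Big\|z-\sum t_iz_i\Big\|^2=\sum t_i\|z-z_i\|^2-\sum_{i<j}t_it_j\|z_i-z_j\|^2$$
to $(Vy,Vy_i)$ and to $(y,y_i)$, and subtract. □

The next lemma is the one place where it matters that $\nabla g$ is a gradient.

**Lemma 2.3** *Let $p\in U$, and let $\{y_j\},\{z_j\}\subset C$ be bounded. If $\Delta_T(y_j,p)$, $\Delta_T(z_j,p)$ and $\Delta_T(y_j,z_j)$ tend to zero, then*
$$\|Ty_j-z_j\|^2-\|y_j-Tz_j\|^2\to0.$$

*Proof* The mapping $V=I-(2/L)\nabla g$ is a nonexpansive gradient field, and $T=P_CV$. Firm nonexpansiveness of $P_C$ gives
$$\Delta_T(x,y)\ge\Delta_V(x,y)+\|(Vx-Vy)-(Tx-Ty)\|^2.$$
Hence $\Delta_V$ tends to zero on the same three pairs, and
$$Vy_j-Vp=Ty_j-p+o(1),\qquad Vz_j-Vp=Tz_j-p+o(1).$$

The integral of $V-Vp$ around the triangle with vertices $p,y_j,z_j$ is zero. By Lemma 2.2, the trapezoidal rule computes the integral on each side with error $o(1)$. Therefore
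$$\begin{aligned}o(1)&=\langle Ty_j-p,y_j-p\rangle+\langle Ty_j+Tz_j-2p,z_j-y_j\rangle+\langle Tz_j-p,p-z_j\rangle\\&=\langle Ty_j-p,z_j-p\rangle-\langle Tz_j-p,y_j-p\rangle.\end{aligned}$$
The difference in the statement equals $\Delta_T(z_j,p)-\Delta_T(y_j,p)$ minus twice the last expression. □

**Lemma 2.4** ([5]) *Let $t_n\ge0$ and $t_{n+1}\le(1-\gamma_n)t_n+\gamma_n\xi_n+e_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$, $\limsup\xi_n\le0$ and $\sum|e_n|<\infty$. Then $t_n\to0$.*

**Lemma 2.5** *Assume (C1). Let $0<c\le1$, let $\{\xi_n\}$ be bounded, and suppose that $t_{n+1}\le(1-c\alpha_n)t_n+\alpha_n\xi_n$. Then, for every $N\in\mathbb N$,*
$$c\limsup_nt_n\le\limsup_n\frac1N\sum_{i=0}^{N-1}\xi_{n+i}.$$

*Proof* Write $\bar\xi_n$ for the average and $\ell$ for its upper limit. The sequence $w_n=\sum_{i=0}^{N-1}\frac{N-1-i}N\xi_{n+i}$ is bounded, and $\xi_n=\bar\xi_n+w_n-w_{n+1}$. Thus $t_n'=t_n+\alpha_nw_n-\ell/c$ satisfies
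$$t'_{n+1}\le(1-c\alpha_n)t_n'+\alpha_n(\bar\xi_n-\ell+c\alpha_nw_n)+|\alpha_{n+1}-\alpha_n||w_{n+1}|.$$
Take positive parts and apply Lemma 2.4. □

A sequence $\{X_n\}_{n\in\mathbb Z}$ in a Hilbert space is *almost periodic* if its shifts form a relatively compact set in the uniform norm. Equivalently, it is a uniform limit of trigonometric polynomials [14]. Its range is then relatively compact. The sequence is *stationary* if its covariance $\langle X_m,X_n\rangle$ depends only on $m-n$.

**Lemma 2.6** *A stationary sequence in a real Hilbert space has a decomposition $X_n=X_n'+X_n''$ with the following properties.*

1. *$X'$ is stationary and almost periodic, and its covariance is determined by that of $X$.*
2. *$\frac1N\sum_{n=1}^N|\langle X_n'',y\rangle|\to0$ for every vector $y$.*
3. *The Cesàro means of $X$ and $X'$ converge strongly to the same vector $\bar X$.*
4. *In finite dimensions, $X''=0$ and $X$ is a trigonometric polynomial.*

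This is the Koopman–von Neumann decomposition [15, Chapter 2]. The shift $X_n\mapsto X_{n+1}$ is an orthogonal operator on the closed span of the sequence, and one splits $X_0$ into its pure point and continuous spectral components. The covariance of $X'$ is the Fourier transform of the atomic part of the spectral measure. Property 2 is Wiener's lemma, and property 3 is the mean ergodic theorem.

**Lemma 2.7** (Skolem–Mahler–Lech [16]) *The set of $n\in\mathbb N$ at which a complex linear recurrence sequence vanishes is eventually periodic. In particular, this holds for trigonometric polynomials.*

## 3 Main results

We first attach a *model problem* to a resonant pair $(E,G)$. Take $\theta$ and $h$ as in (1.6), and let $K$ be the closure of $\mathbb Z\theta$, with its Haar probability measure. Choose an open neighborhood $O$ of $0$ in $K$ such that
$$E\theta+O,\qquad(E+1)\theta+O,\qquad(G+1)\theta+O,\qquad h\theta+O$$
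are pairwise disjoint. On the real space $H=L^2(K)$, define $(\Theta x)(t)=x(t-\theta)$ and
$$(Tx)(t)=\begin{cases}x(t+\theta),&t\in E\theta+O,\\x(t-\theta),&t\in(E+1)\theta+O,\\-x(t),&t\in h\theta+O,\\x(t),&\text{otherwise}.\end{cases}$$
Then $T$ is an orthogonal involution, hence self-adjoint, and $S=T\Theta$ is orthogonal. Put
$$C=H,\quad B=0,\quad A=\frac{I-S}{2\alpha},\quad g(x)=\frac L8\|x-Tx\|^2,\quad f\equiv\mathbf 1.\tag{3.1}$$

We have $\nabla g=\frac L2(I-T)$. Every orthogonal operator $V$ satisfies $\langle x-Vx,x\rangle=\frac12\|x-Vx\|^2$, so $A$ is $\alpha$-ism and $\nabla g$ is $1/L$-ism. Moreover, $S=S_{2\alpha}$ and $T=T_{2/L}$, in agreement with our notation.

A point of $\Gamma$ is fixed by $TS=\Theta$. It is therefore a constant function, because $\mathbb Z\theta$ is dense in $K$. Being fixed by $T$, it vanishes on $h\theta+O$. Thus $\Gamma=\{0\}$ and $q=0$. If $\theta=1/m$, then $\dim H=m$.

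Let $z_n$ be the indicator function of $n\theta+O$ divided by the measure of $O$. The set $\{z_n\}$ is relatively compact, by continuity of translation on $K$. Also
$$\langle\mathbf 1,z_n\rangle=1,\qquad Sz_n=Tz_{n+1}.$$
By construction, $Sz_n=z_n$ for $n\in E$ and $Tz_{n+1}=z_{n+1}$ for $n\in G$.

The mapping $T_\beta$ is a convex combination of $I$ and $T$, so $T_\beta z_{n+1}=Sz_n$ if $\beta=2/L$ or $n\in G$. The adjoint of $S_r$ is a convex combination of $I$ and $S^{-1}$, so it maps $Sz_n$ to $z_n$ if $r=2\alpha$ or $n\in E$. When both conditions hold,
$$\langle T_\beta S_rx,z_{n+1}\rangle=\langle x,z_n\rangle,\qquad\forall x\in H.\tag{3.2}$$

Our main theorem shows that these linear problems detect every failing step sequence.

**Theorem 3.1** *Let $\{r_n\}$ and $\{\beta_n\}$ satisfy (C2), and let $\{x_n\}$ be generated by (1.2).*

*(i) We have $x_n\to q$ for every problem and all $\{\alpha_n\},\{\lambda_n\}$ satisfying (C1) and (C3) if and only if no limit pattern is resonant.*

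*(ii) The same conclusion holds for every finite-dimensional problem if and only if no limit pattern is periodically resonant.*

*(iii) If a limit pattern is resonant, then for its model problem, with $\lambda_n=0$ and suitable weights satisfying (C1), $\{x_n\}$ does not converge weakly to $q$.*

*(iv) Let $(E,G)$ be resonant, and suppose that $r_n=2\alpha$ for $n\notin E$, $\beta_n=2/L$ for $n\notin G$, and $\lambda_n=0$. Then, for the model problem, every $x_1$ and all weights satisfying (C1), no weak cluster point of $\{x_n\}$ lies in $\Gamma$.*

*Proof* **Step 1. Basic estimates.** Put $c=1-k$ and $a=f(q)-q$. The regularization changes $T_{\beta_n}u_n$ by at most $\beta_n\lambda_n\|u_n\|$. Hence
$$\|x_{n+1}-q-\alpha_na\|\le(1-c\alpha_n)\|x_n-q\|+\beta_n\lambda_n\big(\|x_n-q\|+\|q\|\big).$$
Since $\beta_n\lambda_n\le c\alpha_n/2$ for large $n$, induction shows that $\{x_n\}$ is bounded. So is $\{u_n\}$, and
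$$x_{n+1}-T_{\beta_n}u_n=O(\alpha_n).\tag{3.3}$$
The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ now gives
$$\|x_{n+1}-q\|^2\le(1-c\alpha_n)\|x_n-q\|^2+\alpha_n\big(2\langle a,x_{n+1}-q\rangle+o(1)\big).\tag{3.4}$$

**Step 2. Resonance prevents convergence.** In the situation of (iv), identity (3.2) gives
$$1-\langle x_{n+1},z_{n+1}\rangle=(1-\alpha_n)\big(1-\langle x_n,z_n\rangle\big).$$
Thus $\langle x_n,z_n\rangle\to1$. Since $\{z_n\}$ is relatively compact, no subsequence of $\{x_n\}$ converges weakly to $0$. This proves (iv).

For (iii), pass to a subsequence of the $n_j$ in Definition 1.1 so that the intervals $[n_j,n_j+2^j)$ are disjoint and
$$\sum_{0\le n<2^j}\big(|r_{n_j+n}-r_n^*|+|\beta_{n_j+n}-\beta_n^*|\big)\to0.$$
Let $\alpha_n=2^{-j}$ on the $j$th interval and $\alpha_n=2^{-n}$ elsewhere. Then (C1) holds. In the model problem, $T_\beta S_r$ is Lipschitz in $(r,\beta)$ for the operator norm. Using (3.2) for $(r_n^*,\beta_n^*)$, we obtain
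$$1-\langle x_{n_j+2^j},z_{2^j}\rangle=(1-2^{-j})^{2^j}\big(1-\langle x_{n_j},z_0\rangle\big)+o(1).$$
If $x_n\rightharpoonup0$, the left side tends to $1$ and the right side to $1/e$. This proves (iii), and with it the necessity in (i) and (ii).

For the sufficiency, take any problem and any parameters satisfying (C1) and (C3), and suppose that $x_n\not\to q$. We shall produce a resonant limit pattern.

**Step 3. A stationary limit of the iterates.** By (3.4) and Lemma 2.5, there are $\kappa>0$ and $j_N\to\infty$ with
$$\frac1N\sum_{j=j_N}^{j_N+N-1}\langle a,x_j-q\rangle\ge\kappa,\qquad\forall N\in\mathbb N.\tag{3.5}$$

Let $\omega_j$ be the array consisting of the numbers $r_{j+n},\beta_{j+n}$ and of all inner products among the vectors
$$a,\qquad x_{j+n}-q,\qquad u_{j+n-1}-q\qquad(n\in\mathbb Z).$$
A term with index below $1$ is read as the term with index $1$. These arrays lie in a compact metrizable product of intervals, and a continuous shift maps $\omega_j$ to $\omega_{j+1}$.

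Let $\Omega$ be the set of cluster points of $\{\omega_j\}$. Let $\mu$ be a weak limit point of the empirical measures of the $\omega_j$ over the windows in (3.5). Then $\mu$ is a shift-invariant probability measure supported on $\Omega$.

Each $\omega=\lim_j\omega_{n_j}\in\Omega$ determines limiting steps, their values $\varepsilon_n^*,\delta_n^*$, and a limit pattern $(E,G)$. Its inner products form a positive semidefinite kernel. They are therefore realized by vectors $a^*,X_n,Y_n$ in a Hilbert space, corresponding to the three kinds of vectors above. If $H$ is finite-dimensional, this space can be taken finite-dimensional, because the ranks of the Gram matrices are at most $\dim H$.

By (2.2) and (3.3),
$$\begin{aligned}\|Y_{n+1}\|^2&\le\|X_n\|^2-\varepsilon_n^*\|X_n-Y_{n+1}\|^2,\\ \|X_{n+1}\|^2&\le\|Y_{n+1}\|^2-\delta_n^*\|Y_{n+1}-X_{n+1}\|^2.\end{aligned}$$
The functions $\|X_n\|^2$ and $\|X_{n+1}\|^2$ have the same $\mu$-integral. Hence, for almost every $\omega$, all the vectors $X_n,Y_n$ have the same norm, and
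$$\varepsilon_n^*\|X_n-Y_{n+1}\|=\delta_n^*\|Y_{n+1}-X_{n+1}\|=0,\qquad\forall n\in\mathbb Z.\tag{3.6}$$
For such $\omega$ and each fixed $n$, (2.1), (C2) and (3.3) give
$$u_{n_j+n}-Sx_{n_j+n}\to0,\qquad x_{n_j+n+1}-Tu_{n_j+n}\to0.\tag{3.7}$$
Since $S$ and $T$ are nonexpansive, it follows that
$$\|X_{m+1}-X_{n+1}\|\le\|Y_{m+1}-Y_{n+1}\|\le\|X_m-X_n\|.$$
Invariance of $\mu$ turns these inequalities into equalities almost everywhere. Thus $X$ and $Y$ are almost surely stationary, with the same covariance.

By (3.5), invariance and dominated convergence, $\int\langle a^*,\bar X\rangle\,d\mu\ge\kappa$. We fix one $\omega$ that has all the preceding properties and satisfies $\langle a^*,\bar X\rangle>0$.

By (3.7) and the equality of the covariances, Lemma 2.3 applies to $p=q$ and the sequences $u_{n_j+n-1}$ and $u_{n_j+n}$. It gives $\|X_n-Y_{n+1}\|=\|Y_n-X_{n+1}\|$. Together with (3.6), this yields
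$$Y_{n+1}=X_n\ \text{ and }\ Y_n=X_{n+1}\quad(n\in E),\qquad Y_n=X_n\quad(n\in G+1).\tag{3.8}$$

**Step 4. The means $\bar X$ and $\bar Y$ differ.** Put
$$y_{N,j}=\frac1N\sum_{n=1}^Nx_{n_j+n},\qquad v_{N,j}=\frac1N\sum_{n=1}^Nu_{n_j+n}.$$
For fixed $N$, the defects $\Delta_S$ between the points in the first sum tend to zero as $j\to\infty$. So do the defects $\Delta_T$ between the points in the second sum. Lemma 2.2 and (3.7) give
$$\lim_j\|Sy_{N,j}-v_{N,j}\|=0,\qquad\limsup_j\|Tv_{N,j}-y_{N,j}\|=O(1/N).$$
Also,
$$\lim_N\lim_j\|y_{N,j}-v_{N,j}\|=\|\bar X-\bar Y\|,\qquad\lim_N\lim_j\langle a,y_{N,j}-q\rangle=\langle a^*,\bar X\rangle.$$

If $\bar X=\bar Y$, a diagonal choice gives a bounded sequence $y_N\in C$ with $Sy_N-y_N\to0$, $Ty_N-y_N\to0$ and $\lim\langle a,y_N-q\rangle>0$. Its weak cluster points lie in $\Gamma$ by demiclosedness, which contradicts (1.1). Hence $\bar X\ne\bar Y$.

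**Step 5. The tiles are disjoint and leave a gap.** Decompose $X$ and $Y$ by Lemma 2.6, and define
$$\varphi(n)=\|Y'_{n+1}-X_n'\|+\|Y_n'-X'_{n+1}\|,\qquad\psi(n)=\|Y_n'-X_n'\|.$$
The sequence $\tau(n)=(\varphi(n),\varphi(n-1),\psi(n))$ is almost periodic. We claim two properties.

**(P1)** There is $\eta>0$ such that, for every $n$, any two coordinates of $\tau(n)$ have sum at least $\eta$.

**(P2)** For arbitrarily large $h$, all three coordinates of $\tau(h)$ are positive.

For (P1), put $\eta_0=\|X_2'-X_0'\|$. The coordinates of $\tau(n)$ are at least the distances from $Y_n'$ to $X'_{n+1}$, $X'_{n-1}$ and $X_n'$, respectively. By stationarity and the triangle inequality, these three points are at mutual distance at least $\eta_0/2$. This proves (P1) if $\eta_0>0$.

If $\eta_0=0$, then $X'$ and $Y'$ both have period two, since they have the same covariance. In that case
$$\varphi(n)\ge\|Y_n'+Y'_{n+1}-X_n'-X'_{n+1}\|=2\|\bar X-\bar Y\|>0$$
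for every $n$, and (P1) holds again.

For (P2), consider the tiles $\{n,n+1\}$ with $\varphi(n)=0$ and the tiles $\{n\}$ with $\psi(n)=0$. They are disjoint by (P1), and the sum of $X'-Y'$ over each tile is zero. If (P2) failed, they would cover all large integers. The partial sums of $X'-Y'$ would then be bounded, so $\bar X=\bar Y$. This contradicts Step 4.

**Step 6. Sufficiency in (i).** Let $D$ be the compact closure of $\{Y_m'-X_n':m,n\in\mathbb Z\}$, and put
$$\rho(n)=\sup_{y\in D}\big(|\langle X_n'',y\rangle|+|\langle Y_n'',y\rangle|\big).$$
Whenever $Y_m=X_n$, we have
$$\|Y_m'-X_n'\|^2=\langle X_n''-Y_m'',Y_m'-X_n'\rangle\le\rho(m)+\rho(n).\tag{3.9}$$

Applying Lemma 2.6 to finite nets of $D$ shows that the Cesàro means of $\rho$ tend to zero. The same is true of $m\mapsto\sum_{|n|\le i}\rho(m+n)$ for each $i$. Hence there are $m_i\to\infty$ such that $\rho(m_i+n)\to0$ for every $n$.

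Pass to a subsequence along which $(r^*_{m_i+n},\beta^*_{m_i+n})$ converges for every $n$ and $\tau(m_i+\cdot)$ converges uniformly to an almost periodic sequence $\tilde\tau$. By a diagonal argument, the new limiting steps are also a limit of shifts of the original steps. Let $(\tilde E,\tilde G)$ be their limit pattern.

If $n\in\tilde E$, then $m_i+n\in E$ for large $i$, and likewise for $\tilde G$. By (3.8) and (3.9), the first, second and third coordinates of $\tilde\tau$ therefore vanish on $\tilde E$, $\tilde E+1$ and $\tilde G+1$, respectively.

Property (P1) passes to $\tilde\tau$. Shifts and uniform limits also preserve the supremum over $n$ of the least coordinate, which is positive by (P2). So all coordinates of $\tilde\tau(h)$ are positive for some $h$. Consequently, the images under $\tilde\tau$ of
$$\tilde E,\qquad\tilde E+1,\qquad\tilde G+1,\qquad\{h\}$$
are at mutual distance at least some $\eta'>0$.

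Approximate $\tilde\tau$ uniformly within $\eta'/3$ by a trigonometric polynomial. This has the form $n\mapsto P(n\theta)$, where $\theta\in\mathbb T^\nu$ and $P$ is continuous on $\mathbb T^\nu$. The four images remain at mutual distance at least $\eta'/3$. By continuity of $P$, the four sets (1.6) for $(\tilde E,\tilde G)$ have disjoint closures. Thus $(\tilde E,\tilde G)$ is resonant.

**Step 7. Sufficiency in (ii).** If $\dim H<\infty$, then $X=X'$ and $Y=Y'$ are trigonometric polynomials. The square of each norm in the definitions of $\varphi$ and $\psi$ is then a trigonometric polynomial. By Lemma 2.7, there is $m$ such that, for large $n$, the vanishing of each coordinate of $\tau(n)$ depends only on $n$ modulo $m$.

The three resulting sets of residues are disjoint by (P1), and they miss a residue by (P2). Take a limit of $(r^*_{im+n},\beta^*_{im+n})$ along a subsequence $i\to\infty$. By (3.8), its sets $\tilde E$, $\tilde E+1$ and $\tilde G+1$ lie in those three sets of residues, respectively. This limit pattern is periodically resonant. □

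Parts (i) and (ii) concern all admissible weights at once. Under the hypotheses of [1], we can also decide convergence for each individual sequence of weights.

**Theorem 3.2** *Assume (C2), and let $\lambda_n=0$.*

*(i) Let $\alpha_n\in(0,1)$ and $\alpha_n\to0$. The implicit scheme (1.4) converges strongly to $q$ for every problem if and only if $d_n/\alpha_n\to\infty$.*

*(ii) Assume (C1) and (1.3). The explicit scheme (1.2) converges strongly to $q$ for every problem if and only if, for all finite intervals $I_j\subset\mathbb N$ with $\min I_j\to\infty$,*
$$\sup_j\sum_{n\in I_j}d_n<\infty\quad\Longrightarrow\quad\sum_{n\in I_j}\alpha_n\to0.\tag{3.10}$$

*Proof* (i) In problem (1.5),
$$x_n=\frac{\alpha_n}{1-(1-\alpha_n)(1-2\varepsilon_n)(1-2\delta_n)}\ge\frac{\alpha_n}{\alpha_n+2d_n}.$$
This proves necessity.

For any problem, subtract $q$ from both sides of (1.4) and take the inner product with $x_n-q$. We get
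$$c\|x_n-q\|^2\le\langle a,x_n-q\rangle.$$
Thus $\{x_n\}$ is bounded and $x_n-T_{\beta_n}u_n=O(\alpha_n)$, where $u_n=S_{r_n}x_n$. Applying (2.2) to both steps gives $d_n\|x_n-u_n\|^2=O(\alpha_n)$. If $d_n/\alpha_n\to\infty$, both residuals tend to zero, so all weak cluster points lie in $\Gamma$. The displayed inequality and (1.1) give $x_n\to q$.

(ii) By (1.3), the steps converge. If $\lim d_n>0$, then (3.10) holds because the intervals in question have bounded length. The only limit pattern has $E=\mathbb Z$ or $G=\mathbb Z$, so Theorem 3.1 gives convergence. We may therefore assume $d_n\to0$.

Suppose that (3.10) fails. After passing to a subsequence and shortening the intervals, the sums $\sum_{I_j}d_n$ are bounded and $\kappa\le\sum_{I_j}\alpha_n\le\kappa+1$ for some $\kappa>0$. In problem (1.5),
$$x_{n+1}-x_n=\alpha_n+O\big((\alpha_n+d_n)|x_n|\big).$$
Summation over $I_j$ shows that $x_n\to0$ is impossible.

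Now assume (3.10). Then $\sum d_n=\infty$, so we can divide $\mathbb N$ into consecutive blocks $I_j$ with $1\le\sum_{I_j}d_n\le3$. They satisfy $\sum_{I_j}\alpha_n\to0$. By (2.1) and boundedness,
$$\begin{aligned}\|x_{n+2}-x_{n+1}\|\le{}&(1-c\alpha_{n+1})\|x_{n+1}-x_n\|\\&+O\big(|\alpha_{n+1}-\alpha_n|+|r_{n+1}-r_n|+|\beta_{n+1}-\beta_n|\big).\end{aligned}$$
Lemma 2.4 gives $x_{n+1}-x_n\to0$. Hence $x_n-T_{\beta_n}u_n\to0$ and $x_n-TSx_n\to0$.

Choose $p_1=q,p_2,\ldots$ dense in $\Gamma\cap\overline{\operatorname{span}}\{q,x_1,x_2,\ldots\}$, and put
$$e_n=\sum_i2^{-i}\big(\|x_n-p_i\|-\|T_{\beta_n}u_n-p_i\|\big).$$
Every summand is nonnegative. Telescoping and (3.3) give a constant $M$ such that, for every interval $I$,
$$\sum_{n\in I}e_n\le M\Big(1+\sum_{n\in I}\alpha_n\Big).\tag{3.11}$$

We claim the following: if, along a subsequence of $j$, we have $\sum_{I_j\cup I_{j+1}}e_n\to0$ and $x_{m_j}\rightharpoonup z$ with $m_j\in I_j$, then $z\in\Gamma$.

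The term $i=1$, inequality (2.2) and $x_n-T_{\beta_n}u_n\to0$ imply
$$\sum_{n\in I_j\cup I_{j+1}}d_n\big(\|x_n-u_n\|^2+\|u_n-T_{\beta_n}u_n\|^2\big)\to0.$$
So there are $m_j'\in I_{j+1}$ at which both residuals tend to zero. Along a further subsequence, $x_{m_j'}\rightharpoonup z'\in\Gamma$.

By (2.1), (3.3) and the Cauchy–Schwarz inequality, $\sum_{I_j\cup I_{j+1}}\|x_{n+1}-TSx_n\|\to0$. Since $TSz=z$ by demiclosedness,
$$\|x_{m_j'}-z\|\le\|x_{m_j}-z\|+o(1).$$
At step $n$, the distance to $p_i$ changes by at most $2^ie_n+O(\alpha_n)$. By density of the $p_i$,
$$\|x_{m_j'}-z'\|=\|x_{m_j}-z'\|+o(1).$$
Squaring and subtracting gives $\langle x_{m_j'}-x_{m_j},z'-z\rangle\le o(1)$. Hence $z=z'$, which proves the claim.

Finally, fix $\eta>0$. Call a block *bad* if $\langle a,x_n-q\rangle>\eta$ for some $n$ in it. By the claim and (1.1), the sums $\sum_{I_j\cup I_{j+1}}e_n$ are bounded away from zero for bad $I_j$ with $j$ large.

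Divide $\mathbb N$ a second time, into consecutive intervals $I_i'$ with $1\le\sum_{I_i'}\alpha_n\le2$. By (3.11), the number of bad blocks meeting $I_i'$ is bounded independently of $i$. The sum of $\alpha_n$ over these blocks therefore tends to zero.

Let $t_n$ be the positive part of $\|x_n-q\|^2-3\eta/c$. For large $n$, (3.4) gives $t_{n+1}\le(1-c\alpha_n)t_n$, with an additional term $O(\alpha_n)$ on bad blocks. Across $I_i'$, the value $t_n$ is thus multiplied by at most $e^{-c}$, up to an additive $o(1)$. Within $I_i'$, it rises by at most $o(1)$. Hence $t_n\to0$. Since $\eta$ was arbitrary, $x_n\to q$. □

We next apply Theorem 3.1 to particular step sequences. We say that the steps *succeed* if $x_n\to q$ for every problem and all parameters satisfying (C1) and (C3).

**Corollary 3.3** *Assume (C2).*

*(i) If $\liminf d_n>0$, the steps succeed. Condition (1.3) is not needed.*

*(ii) Suppose that the steps have period $m$. Let $E=\{n:r_n<2\alpha\}$ and $G=\{n:\beta_n<2/L\}$, extended periodically to $\mathbb Z$. The steps succeed if and only if two of the sets $E$, $E+1$, $G+1$ meet or the three sets cover $\mathbb Z$. Otherwise, convergence to $q$ fails for one problem in $\mathbb R^m$, with $\lambda_n=0$, for all weights satisfying (C1).*

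*Proof* In (i), every limit pattern satisfies $(E+1)\cup(G+1)=\mathbb Z$, so no integer $h$ is available in (1.6).

In (ii), the limit patterns are the translates of $(E,G)$. An overlap or a cover excludes resonance. In the remaining case, $(E,G)$ is resonant with $\theta=1/m$, and Theorem 3.1(iv) applies. □

For example, let $\beta_n=2/L$, and shorten some forward-backward steps from $2\alpha$ to $\alpha$. Shortening every second step succeeds, while shortening every third step fails. Shortening two consecutive steps in each period succeeds, however long the period is.

**Example 3.4** We verify the table in Section 1. In all three rows $E=\emptyset$. The first row follows from Corollary 3.3(ii).

For the second row, let $G=\{n\in\mathbb Z:\operatorname{frac}(n\sqrt2)\ge\gamma\}$ and $\theta=\sqrt2\in\mathbb T$. The set $(G+1)\theta$ misses an open arc, and this arc contains some $h\theta$. Theorem 3.1(iv) gives failure in $L^2(\mathbb T)$.

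On the other hand, the set of short steps in any limit pattern contains $\{n:\operatorname{frac}(n\sqrt2+t)>\gamma\}$ for some $t$. This set meets every residue class of every modulus, so periodic resonance is impossible. Theorem 3.1(ii) gives convergence in finite dimensions.

For the third row, the set $G$ of any limit pattern contains
$$\{n:0<\operatorname{frac}(n^2\sqrt2+sn+t)<\gamma\}$$
for some real $s,t$. Let $\theta\in\mathbb T^\nu$, and let $K$ be the closure of $\mathbb Z\theta$. By Weyl's theorem [17], the means of $e^{2\pi iP(n)}$ tend to zero for every real quadratic $P$ with irrational leading coefficient. Together with geometric sums, this shows that every nontrivial character of $K\times\mathbb T$ has mean zero along $(n\theta,n^2\sqrt2+sn+t)$. This sequence is therefore dense in $K\times\mathbb T$. Thus $(G+1)\theta$ is dense in $K$, and no limit pattern is resonant.

**Remark 3.5** Theorem 3.1 becomes false if $\nabla g$ is replaced by an arbitrary $1/L$-ism operator. In $\mathbb R^2$, take
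$$S(s,t)=(s,-t),\qquad T(s,t)=(-t,s),\qquad A=\frac{I-S}{2\alpha},\qquad B=0,\qquad f\equiv(1,1),$$
and use $\frac L2(I-T)$ in place of $\nabla g$. The only common zero is $0$. Let $\beta_n=2/L$ and $\lambda_n=0$, with $r_n=\alpha$ for even $n$ and $r_n=2\alpha$ for odd $n$. These steps succeed by Corollary 3.3(ii). Yet (3.2) holds here with $z_n=(1,0)$ for even $n$ and $z_n=(0,1)$ for odd $n$. Hence $\langle x_n,z_n\rangle\to1$.

**Remark 3.6** The criteria in Theorem 3.1 remain exact within the special classes considered in [1], because the model problems belong to them. In (3.1), $B$ is the normal cone of $C=H$, so the inclusion is a variational inequality. The mapping $W=I-A$ is a widely $(1-2\alpha)$-strict pseudo-contraction in the sense of [1], with a fixed point. Finally,
$$g(x)=\tfrac12\|Fx-P_QFx\|^2,\qquad F=\sqrt L\,I,\quad Q=\operatorname{Fix}(T),$$
is the objective of a consistent split feasibility problem.

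## 4 Conclusion

Within the step range (C2), resonance is the only obstruction to convergence of the composite viscosity method for all problems and all weights satisfying (C1). Linear problems with a constant anchor detect it, and in finite dimensions only periodic resonance matters. This condition replaces the bounded variation assumptions of [1] on the steps, which are neither necessary nor sufficient.

For a single prescribed sequence of weights, Theorem 3.2 gives the exact conditions under the hypotheses of [1]. For prescribed weights and irregular steps, absence of resonance is sufficient, but we do not claim that it is necessary beyond the situation of Theorem 3.1(iv).
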